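\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{booktabs,array,enumitem,float}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Mf}{M_{\mathrm{fit}}}
\newcommand{\Mt}{M_{\mathrm{tail}}}
\newcommand{\Ntr}{N_{\mathrm{tr}}}
\newcommand{\dfit}{\delta_{\mathrm{fit}}}
\newcommand{\eres}{\varepsilon_{\mathrm{res}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Robin Green Surrogates on the Disk: A Short Proof of the
Residual Decomposition Theorem}
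\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the main theorem of Yang's SL-GreenNet paper,
which asserts discrete stability, quadrature consistency, a three-term
residual bound and uniform effectivity for a single-layer Robin--Helmholtz
surrogate on the disk. Both Nystr\"om matrices in that theorem are circulant.
One comparison of their eigenvalues with the exact ones yields stability and
consistency together, with no operator approximation theory. It also proves
the $O(h^3)$ rate that the source only measures. The omitted modes contribute
$O((\bar r/R)^{\Mt+1})$. This implies the printed factorial term for each
fixed cutoff $\Mt$. We show that the geometric rate is sharp, so the factorial
term is false with a cutoff-independent constant. The two continuous-source
estimation theorems for the disk fit receive a short joint proof that needs no
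quadratic-form tail inequality and no union bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation}
A Robin Green's function is the sum of the free-space kernel and a single-layer
potential whose density solves
\begin{equation}\label{eq:bie}
\Acal\sigma^*=g,\qquad \Acal=\tfrac12I+\Kcal'+\alpha\Scal .
\end{equation}
Yang \cite{Yang} approximates $\sigma^*$ by a partly learned density
$\sigma_\theta$, and accepts the result when its residual, multiplied by the
norm of the inverse Nystr\"om matrix, is small. Theorem~1 of \cite{Yang}
justifies this test on the disk. Our aim is a proof of that theorem which uses
only Fourier series and handbook properties of Bessel functions.

\subsection{The proof: from collective compactness to circulant eigenvalues}
The only earlier argument we know is the proof sketch in \cite{Yang}. It takes
stability from collectively compact approximation theory \cite{Anselone,Kress},
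treats consistency differently for the two quadrature formats, and bounds the
omitted modes by a lemma involving Bessel continued fractions. To complete it,
one must verify collective compactness for the singular quadratures, pass to
the matrix $2$-norm with the stated factor $2$, and bound the discrete norm of
$g$ from below. The present proof has three features.
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
\item \textbf{One estimate for stability and consistency.} On $N$ nodes, the
discrete and exact eigenvalues satisfy
$|\lambda_n^h-\lambda_n|\le C(1+n^2)N^{-3}$ for $|n|\le N/2$. The maximum over
$n$ gives stability. The sum against the coefficients of $\sigma^*$ gives
consistency.
\item \textbf{Estimates on the data.} The Fourier coefficients of $g$ are
products, so no ratio of Bessel functions needs to be bounded. A Wronskian
shows that $g$ never vanishes, which handles the normalization on all grids at
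once.
\item \textbf{A sharp tail.} We obtain the tail term $(\bar r/R)^{\Mt+1}$. The
term printed in \cite{Yang} follows when $\Mt$ is fixed. No proof can give that
term uniformly in $\Mt$ (Proposition~\ref{prop:tail}).
\end{enumerate}
The tools are classical. In particular, the third-order accuracy of the
diagonal-corrected rule goes back to Sidi and Israeli \cite{SidiIsraeli}, and
singularity subtraction followed by Fourier analysis was used for logarithmic
kernels by Saranen \cite{Saranen}. Further credits are in \S\ref{sec:related}.

\medskip\noindent\textbf{Positioning.} Table~\ref{tab:compare} lists what each
argument relies on.

\begin{table}[H]
\centering\small
\caption{Ingredients of the two arguments.}\label{tab:compare}\vspace{0.2cm}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{3.5cm}
>{\raggedright\arraybackslash}p{5.4cm}
>{\raggedright\arraybackslash}p{4.6cm}@{}}
\toprule
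Step & Yang \cite{Yang} & This paper\\
\midrule
Stability & collective compactness & Lemma~\ref{lem:symbol}\\
Consistency, diagonal correction & collective compactness; rate measured &
Lemma~\ref{lem:symbol}; rate proved\\
Consistency, product integration & trapezoid error in a strip &
Lemma~\ref{lem:symbol}\\
Omitted modes & Bessel ratios, continued fractions & leading term of $H_n$\\
Noise in the fit & quadratic-form tail, union bound & Jensen and Markov\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Organization}
The objects are defined in \S\ref{sec:problem}, and the main theorem is proved
in \S\ref{sec:method}. The estimation theorems, on which the main theorem does
not depend, are treated in \S\ref{sec:source}. Credits and scope follow in
\S\ref{sec:discussion}.

\section{Problem statement}\label{sec:problem}

Fix $k,R,\eta>0$, a compact set $K\subset(0,\infty)$ and a radius
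$0<\bar r<R$. Put $\rho=\bar r/R$. (The condition $\bar r<1$ in
\cite[Theorem~1]{Yang} expresses that the sources are interior; it appears as
$\bar r/R<1$ in Lemma~3 there.) Write $H_n=H_n^{(1)}=J_n+\ii Y_n$ and
$\Phi(x,y)=\frac{\ii}{4}H_0(k|x-y|)$. On the circle $|x|=R$, the function
$\Acal\sigma$ is the interior trace $(\partial_n+\alpha)$ of the potential
$\int\Phi(\cdot,y)\sigma(y)\dd s(y)$. For a source $x_0=re^{\ii\theta_0}$ the
data in \eqref{eq:bie} are $g=-(\partial_n+\alpha)\Phi(\cdot,x_0)$. The resonant
impedances are $\alpha_n=-kJ_n'(kR)/J_n(kR)$, for those $n$ with
$J_n(kR)\ne0$. The parameters range over the compact set
\[
\Pcal=\{(\alpha,x_0):\ \alpha\in K,\ \
\operatorname{dist}(\alpha,\{\alpha_n\}_n)\ge\eta,\ \ |x_0|\le\bar r\}.
\]
The positive constants $c,C,C_1,C_2,N_0$ depend only on $(k,R,\eta,K,\bar r)$.

We view boundary functions as functions of the angle $t$, and set
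$e_n(t)=e^{\ii nt}$ and $\norm f^2=\frac1{2\pi}\int_0^{2\pi}|f|^2$. On the grid
$t_j=jh$, $h=2\pi/N$, the Euclidean norm is $\norm\cdot_2$, and
$\norm\cdot_h=N^{-1/2}\norm\cdot_2$. Restriction to the grid is left implicit.

\paragraph{Bessel facts.} We use the following from
\cite[\S\S10.4--10.6, 10.14, 10.19, 10.23]{DLMF}. Replacing $n$ by $-n$
multiplies $J_n$ and $H_n$ by $(-1)^n$. For $z>0$ and $n\ge0$,
\begin{gather}
\Phi(x,y)=\frac{\ii}{4}\sum_{m\in\mathbb Z}H_m(k|x|)J_m(k|y|)\,
e^{\ii m(\arg x-\arg y)}\qquad(|y|<|x|),\label{eq:graf}\\
J_n(z)Y_n'(z)-J_n'(z)Y_n(z)
=\operatorname{Im}\big(H_n(z)\overline{H_{n+1}(z)}\big)=\frac2{\pi z},
\label{eq:wronski}\\
|J_n(z)|\le\min\Big\{1,\frac{(z/2)^n}{n!}\Big\},\qquad
H_n'(z)=H_{n-1}(z)-\frac nzH_n(z),\label{eq:bound}\\
J_n(z)\sim\frac{(z/2)^n}{n!},\qquad
H_n(z)\sim-\frac{\ii}{\pi}(n-1)!\,(2/z)^n\qquad(n\to\infty,\ z\text{ fixed}).
\label{eq:large}
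\end{gather}
Also, $H_0(z)-\frac{2\ii}{\pi}J_0(z)\log z$ and
$z\big(H_1(z)-\frac{2\ii}{\pi}J_1(z)\log z\big)$ are even entire functions
\cite[\S10.8]{DLMF}.

\paragraph{The kernel.} Let $d=2R|\sin(t/2)|$ be the chord length. Then
$\Acal\sigma(s)=\frac12\sigma(s)+\frac1{2\pi}\int_0^{2\pi}
\kappa(s-t)\sigma(t)\dd t$, where
\begin{gather*}
\kappa=\frac{\ii\pi R}{2}\Big(\alpha H_0(kd)-\frac{kd}{2R}H_1(kd)\Big)=aL+b,\\
L=-2\log\frac dR,\qquad
a=\frac R2\Big(\alpha J_0(kd)-\frac{kd}{2R}J_1(kd)\Big).
\end{gather*}
The Fourier coefficients of $L$ are $\ell_0=0$ and $\ell_m=1/|m|$ for
$m\ne0$. The functions $a$ and $b$ are affine in $\alpha$ and entire in
$d^2=2R^2(1-\cos t)$. Their Fourier coefficients therefore decay faster than
any geometric sequence, and in particular
\begin{equation}\label{eq:ab}
|a_p|+|b_p|\le C\rho^{2|p|}.
\end{equation}

\paragraph{The two Nystr\"om formats.} Both discretizations in \cite{Yang} can
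be written as
\begin{equation}\label{eq:Ah}
(\Acal_hv)(t_i)=\tfrac12v(t_i)+\frac1N\sum_{j=0}^{N-1}(aL_h+b)(t_i-t_j)\,v(t_j)
\end{equation}
with a periodic grid function $L_h$.
\begin{itemize}[leftmargin=1.6em,itemsep=1pt]
\item \emph{Diagonal correction} (DC): $L_h(t_j)=L(t_j)$ for $0<j<N$, and
$L_h(0)=2\log N$. On the diagonal, this puts the distance $R/N$ into the
logarithm and gives the kernel of $\Kcal'$ its limit $-1/(4\pi R)$.
\item \emph{Product integration} (PI): $L_h=\sum_{-N/2<m\le N/2}\ell_me_m$. This
integrates $L$ exactly against the trigonometric interpolant of the smooth
factor \cite[Ch.~12]{Kress}.
\end{itemize}

\paragraph{The hybrid surrogate.} Expand
$\sigma^*(t)=\sum_nc_n(r)e_n(t-\theta_0)$, and let $\Mf\le\Mt$. The surrogate
$\sigma_\theta$ deletes the modes $|n|>\Mt$. For $|n|\le\Mf$ it replaces $c_n$
by a learned function $\widehat c_n$ in the space
\[
V_n=\{r\mapsto J_n(kr)p(r):\ p\text{ a polynomial of degree}<q\}.
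\]
The training radii $r_1,\dots,r_{\Ntr}\in[0,\bar r]$ are fixed. They define the
source-grid metric $\norm f_{\mathrm{tr}}^2=\Ntr^{-1}\sum_i|f(r_i)|^2$, which is
taken to be positive definite on each $V_n$ with $|n|\le\Mf$ (see
Remark~\ref{rem:design}). The fit error and the relative residual on a grid of
width $h'$ are
\[
\dfit^2=\sum_{|n|\le\Mf}\norm{\widehat c_n-c_n}_{\mathrm{tr}}^2,\qquad
\eres=\frac{\norm{\Acal_{h'}\sigma_\theta-g}_{h'}}{\norm g_{h'}} .
\]

\section{Method: comparing exact and discrete eigenvalues}\label{sec:method}

\subsection{The exact modes}

\begin{lemma}[symbol, density and data]\label{lem:exact}
Uniformly on $\Pcal$:
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
\item $\Acal e_n=\lambda_ne_n$, with $c\le|\lambda_n|\le C$;
\item $c_n(r)=s_nJ_n(kr)$ with $s_n$ independent of $x_0$, and
$|c_n(r)|\le C\rho^{|n|}$;
\item $|g(t)|\ge c$ for every $t$.
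\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{(a)} By \eqref{eq:graf}, the potential of $e_n$ inside the disk is
$\frac{\ii\pi R}{2}H_n(kR)J_n(k|x|)e^{\ii n\arg x}$. Its Robin trace gives
\[
\lambda_n=\frac{\ii\pi R}{2}H_n(kR)\big(kJ_n'(kR)+\alpha J_n(kR)\big).
\]
By \eqref{eq:wronski}, $H_n(kR)\neq0$ and $J_n(kR),J_n'(kR)$ are not both zero.
So $\lambda_n$ vanishes only at $\alpha=\alpha_n$, and each $|\lambda_n|$ is
bounded above and away from zero on $\Pcal$. Since $\lambda_n-\frac12$ is the
$n$th Fourier coefficient of $\kappa\in L^1$, we have $\lambda_n\to\frac12$ as
$|n|\to\infty$. The limit is uniform on $K$ because $\kappa$ is affine in
$\alpha$.

\textbf{(b)} By \eqref{eq:graf}, $g(t)=\sum_n\omega_nJ_n(kr)e_n(t-\theta_0)$,
where $|\omega_{-n}|=|\omega_n|$ and
\begin{equation}\label{eq:omega}
\omega_n=-\frac{\ii}{4}\big(kH_n'(kR)+\alpha H_n(kR)\big)
\sim\frac{n!}{4\pi R}\Big(\frac2{kR}\Big)^n\qquad(n\to\infty).
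\end{equation}
The asymptotic formula follows from \eqref{eq:bound}--\eqref{eq:large} and is
uniform on $K$. With \eqref{eq:bound} it gives
$|\omega_nJ_n(kr)|\le C\rho^{|n|}$. Take $s_n=\omega_n/\lambda_n$.

\textbf{(c)} At a boundary point $x$, put $z=k|x-x_0|>0$. Then
$4\ii g=\alpha H_0(z)-\tau H_1(z)$, with $\tau=k\,\partial_n|x-x_0|$ real. By
\eqref{eq:wronski},
$\operatorname{Im}\big(4\ii g\,\overline{H_1(z)}\big)=2\alpha/(\pi z)\ne0$.
Thus $g$ is continuous and nonzero on the compact set $\Pcal\times[0,2\pi]$.
\end{proof}

\subsection{The discrete modes}

\begin{lemma}[eigenvalue comparison]\label{lem:symbol}
In both formats, $\Acal_he_n=\lambda_n^he_n$ with $|\lambda_n^h|\le C$ for all
$n$ and $N$. For $|n|\le N/2$,
\begin{equation}\label{eq:key}
|\lambda_n^h-\lambda_n|\le C\,\frac{1+n^2}{N^3},
\qquad\text{and in format PI also}\qquad
|\lambda_n^h-\lambda_n|\le C\rho^{N-2|n|}.
\end{equation}
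\end{lemma}
\begin{proof}
Let $\ell_m^h=N^{-1}\sum_jL_h(t_j)e^{-\ii mt_j}$, which is $N$-periodic in $m$.
We claim that
\begin{equation}\label{eq:log}
|\ell_m^h-\ell_m|\le16\,m^2/N^3\qquad(|m|\le3N/4).
\end{equation}
For PI, the difference is zero when $|m|\le N/2$. Otherwise it equals
$1/(N-|m|)-1/|m|$, which lies between $0$ and $4/N\le16m^2/N^3$.

For DC, the identity $\prod_{j=1}^{N-1}2\sin(\pi j/N)=N$ says that $L_h$ has
grid mean zero. Since $L_h$ is even, $\ell_m^h$ is therefore the grid mean of
$F(t)=(\cos mt-1)L(t)$, a continuous function with $F(0)=0$. Its Fourier
coefficients are $F_p=\frac12(\ell_{p-m}+\ell_{p+m})-\ell_p$, so
\[
F_0=\ell_m,\qquad F_p=\frac{m^2}{|p|\,(p^2-m^2)}\quad(|p|>|m|).
\]
They are absolutely summable, so the grid mean of $F$ is
$\sum_{j\in\mathbb Z}F_{jN}$. Hence
\begin{equation}\label{eq:alias}
0\le\ell_m^h-\ell_m=\sum_{j\ge1}\frac{2m^2}{jN\,(j^2N^2-m^2)}
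\le\frac{32}{7}\,\zeta(3)\,\frac{m^2}{N^3}.
\end{equation}
This proves \eqref{eq:log}. By periodicity, $|\ell_m^h|\le5$ for all $m$ in
both formats.

The matrix \eqref{eq:Ah} is circulant, so each $e_n$ is an eigenvector.
Expanding $a$ and $b$ in Fourier series gives
\[
\lambda_n^h=\tfrac12+\sum_pa_p\ell^h_{n-p}+\sum_jb_{n+jN},\qquad
\lambda_n=\tfrac12+\sum_pa_p\ell_{n-p}+b_n .
\]
By \eqref{eq:ab}, $|\lambda_n^h|\le C$. Now let $|n|\le N/2$ and subtract. The
terms in $b$ contribute at most $C\rho^N$. By \eqref{eq:log}, the terms in $a$
with $|p|\le N/4$ contribute at most
\[
CN^{-3}\sum_p\rho^{2|p|}(n-p)^2\le C(1+n^2)N^{-3}.
\]
Those with $|p|>N/4$ contribute at most $C\rho^{N/2}\le CN^{-3}$. This is the
first bound. For PI, $\ell^h_{n-p}=\ell_{n-p}$ unless $|p|>N/2-|n|$, so
\eqref{eq:ab} gives the second.
\end{proof}

\subsection{From eigenvalues to the residual bound}

\begin{theorem}[residual decomposition and effectivity]\label{thm:main}
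The following hold on $\Pcal$, in both formats.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=2pt]
\item \textbf{Stability.} For $N\ge N_0$ the matrix $\Acal_h$ is invertible, and
\[
\norm{\Acal_h^{-1}}_2\le2\norm{\Acal^{-1}}=\frac{2}{\inf_n|\lambda_n|}\le C .
\]
\item \textbf{Consistency.} For every $N$,
\[
\max_j\big|(\Acal_h\sigma^*-g)(t_j)\big|\le
\begin{cases}Ch^3&\text{for DC},\\ C\rho^{N/2}&\text{for PI}.\end{cases}
\]
In particular, $\norm{\Acal_h\sigma^*-g}_2$ is at most $Ch^{5/2}$ for DC, and
at most $Ch^{-3/2}e^{-\gamma/h}$ for PI, with $\gamma=\pi\log(1/\rho)$.
\item \textbf{Residual decomposition.} Let $\Ecal_{\mathrm{quad}}(h')$ be any
upper bound for $\Acal_{h'}\sigma^*-g$ in $\norm\cdot_{h'}$, or in the larger
norm $\norm\cdot_2$. On every grid,
\begin{equation}\label{eq:res}
\eres\le C_1\Ecal_{\mathrm{quad}}(h')+C_2\,\rho^{\Mt+1}+C_3(\Mf)\,\dfit .
\end{equation}
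Here $C_3(\Mf)$ depends only on $\Mf$, on $(k,R,\eta,K,\bar r)$ and on the fixed
design $(q,r_1,\dots,r_{\Ntr})$.
\item \textbf{Effectivity.} If $\sigma_\theta\ne\sigma^*$, the exact residual
$r_\theta=\Acal\sigma_\theta-g$ satisfies
\[
1\le\frac{\norm{\Acal^{-1}}\,\norm{r_\theta}}{\norm{\sigma_\theta-\sigma^*}}
\le\operatorname{cond}_2(\Acal)
=\frac{\sup_n|\lambda_n|}{\inf_n|\lambda_n|}\le C .
\]
The same holds with the residual and the error both divided by $\norm g$.
Moreover, $\norm{\Acal^{-1}}^{-1}\le\norm g/\norm{\sigma^*}\le\norm\Acal$.
\end{enumerate}
\end{theorem}
\begin{proof}
The $e_n$ form an orthonormal eigenbasis of $\Acal$. Those with
$-N/2<n\le N/2$ form one of $\Acal_h$, in the norm $\norm\cdot_h$. The norms of
these operators and of their inverses can thus be read from the eigenvalues.

\textbf{(i)} Let $\lambda_*=\inf_n|\lambda_n|\ge c$. By \eqref{eq:key}, for
$|n|\le N/2$ and $N\ge N_0$,
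\[
|\lambda_n^h|\ge\lambda_*-C/N\ge\lambda_*/2 .
\]

\textbf{(ii)} The Fourier series of $\sigma^*$ converges absolutely by
Lemma~\ref{lem:exact}(b). So at every node
\[
|\Acal_h\sigma^*-\Acal\sigma^*|\le C\sum_n\rho^{|n|}\,|\lambda_n^h-\lambda_n| .
\]
The eigenvalues are bounded, so the terms with $|n|>N/2$ sum to at most
$C\rho^{N/2}$. By \eqref{eq:key}, the others sum to at most $CN^{-3}$, and for
PI to at most $C\sum_{|n|\le N/2}\rho^{N-|n|}\le C\rho^{N/2}$. Passing to
$\norm\cdot_2$ costs a factor $\sqrt N$.

\textbf{(iii)} We have $\widehat c_n-c_n\in V_n$ by Lemma~\ref{lem:exact}(b).
These spaces are finite-dimensional, so there is a $\Lambda$ with
$\sup_{[0,\bar r]}|f|\le\Lambda\norm f_{\mathrm{tr}}$ for all $f\in V_n$,
$|n|\le\Mf$. Hence
\[
\norm{\sigma_\theta-\sigma^*}_{h'}
\le\sum_{|n|\le\Mf}|\widehat c_n(r)-c_n(r)|+\sum_{|n|>\Mt}|c_n(r)|
\le\Lambda\sqrt{2\Mf+1}\;\dfit+C\rho^{\Mt+1}.
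\]
Now write
$\Acal_{h'}\sigma_\theta-g=(\Acal_{h'}\sigma^*-g)
+\Acal_{h'}(\sigma_\theta-\sigma^*)$. Lemma~\ref{lem:symbol} gives
$\norm{\Acal_{h'}}_2\le C$, and Lemma~\ref{lem:exact}(c) gives
$\norm g_{h'}\ge c$. This proves \eqref{eq:res} with
$C_3=C\Lambda\sqrt{2\Mf+1}$.

\textbf{(iv)} Apply
$\lambda_*\norm f\le\norm{\Acal f}\le\sup_n|\lambda_n|\,\norm f$ to
$f=\sigma_\theta-\sigma^*$ and to $f=\sigma^*$.
\end{proof}

\subsection{Comparison with the printed statement}
Parts (i), (ii) and (iv) contain the corresponding parts of
\cite[Theorem~1]{Yang}. In part (iii), the middle term printed there is
\begin{equation}\label{eq:printed}
C_2'\,\frac{(k\bar r/2)^{\Mt+1}}{\Mt!}.
\end{equation}

\begin{proposition}[the tail term]\label{prop:tail}
For each fixed cutoff, such as the value $\Mt=220$ of \cite{Yang}, inequality
\eqref{eq:res} holds with middle term \eqref{eq:printed}. If the constants must
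be independent of $\Mt$ and $\Pcal\neq\emptyset$, then $\rho^{\Mt+1}$ cannot be
replaced by any sequence that is $o(\rho^{\Mt})$. In particular, it cannot then
be replaced by \eqref{eq:printed}.
\end{proposition}
\begin{proof}
Write $M=\Mt$. For the first claim take $C_2'=C_2\,M!\,(2/(kR))^{M+1}$. For the
second, take $r=\bar r$ and $\widehat c_n=c_n$, so that $\dfit=0$, and let
$h'\to0$. By Theorem~\ref{thm:main}(ii) we may take
$\Ecal_{\mathrm{quad}}(h')\to0$ in either norm. As $\sigma_\theta$ has finitely
many modes, \eqref{eq:key} and the convergence of Riemann sums give
\[
\lim_{h'\to0}\eres=\frac{\norm{r_\theta}}{\norm g}
\ge\frac{|\omega_{M+1}J_{M+1}(k\bar r)|}{\norm g}.
\]
By \eqref{eq:large} and \eqref{eq:omega}, the right side is asymptotic to
$\rho^{M+1}/(4\pi R\norm g)$ as $M\to\infty$.
\end{proof}

\begin{remark}[role of the design]\label{rem:design}
In \cite{Yang} the design is fixed, and the dependence of $C_3$ on it is not
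displayed. That dependence is unavoidable. Take $q=\Ntr=2$, and let the only
fit error be $\widehat c_0-c_0=J_0(kr)(r-r_1)$. Then $\dfit\to0$ as
$r_2\to r_1$, while
$\norm{r_\theta}\ge|\lambda_0J_0(kr)(r-r_1)|$ for every $\Mt$. The case
$r_2=r_1$ shows why the metric must be positive definite. For an arbitrary
design, our proof gives \eqref{eq:res} with last term
$C\sum_{|n|\le\Mf}|\widehat c_n(r)-c_n(r)|$.
\end{remark}

\begin{remark}[a numerical cross-check]
By \eqref{eq:alias}, $N^3(\ell_m^h-\ell_m)\to2\zeta(3)m^2$ for DC. Dominated
convergence then gives
$N^3(\lambda_n^h-\lambda_n)\to2\zeta(3)\big(n^2a(0)-a''(0)\big)$, which is
$\zeta(3)(n^2+1)$ when $k=\alpha=R=1$. In that case the relative consistency
error is asymptotic to $h^3$ times
$\zeta(3)(2\pi)^{-3}\norm{\sigma^*-(\sigma^*)''}/\norm g$. At $r=0.45$, summing
the series gives about $1.265\times10^{-2}$ for this constant. The value
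measured in \cite[Lemma~3(iii)]{Yang} is $1.26465\times10^{-2}$. No proof here
uses this evaluation.
\end{remark}

\section{Continuous-source estimation}\label{sec:source}

Theorems~2 and~3 of \cite{Yang} bound the fit error under random noise. Let
$I\subset[0,\bar r]$ be a compact interval containing the training radii. Let
$\Bcal$ be a nonempty set of learned modes with $|J_n(kr)|\ge\eta_c>0$ on $I$.
For $n\in\Bcal$ one observes $y_{n,i}=s_n(r_i)+\xi_{n,i}$, where the $\xi_{n,i}$
are independent and
\begin{equation}\label{eq:sg}
\mathbb E\,e^{\operatorname{Re}(\bar z\xi_{n,i})}\le e^{\nu^2|z|^2/4}
\qquad(z\in\mathbb C).
\end{equation}
In \cite{Yang} the variance proxy is $\nu^2=C\varepsilon_d^2/\eta_c^2$, with
$\varepsilon_d$ the data noise level. Other conventions for a sub-Gaussian
variable change $\nu$ by an absolute factor.

Let $X$ be the matrix of the first $q$ Chebyshev polynomials of $I$ at the
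$r_i$, assumed to have full column rank. For $\mu\ge0$, the fitted polynomial
$\widehat s_n$ has coefficient vector
$(X^\top X+\mu\,\mathrm{Id})^{-1}X^\top y_n$. Let $\bar s_n$ be the best uniform
approximation of $s_n$ of degree $<q$, with coefficient vector $\bar\beta_n$.
Set
\begin{gather*}
\Pi=X(X^\top X+\mu\,\mathrm{Id})^{-1}X^\top,\qquad
d_{\mathrm{eff}}=|\Bcal|\operatorname{tr}\Pi,\qquad
\mathfrak L_X^2=\frac{q\Ntr}{\lambda_{\min}(X^\top X)},\\
B_s^2=\sum_{n\in\Bcal}\norm{\bar\beta_n}_2^2,\qquad
\Ecal^2=\sum_{n\in\Bcal}\sup_{r\in I}|J_n(kr)(s_n-\bar s_n)(r)|^2,\\
\Delta(r)^2=\sum_{n\in\Bcal}|J_n(kr)(\widehat s_n-s_n)(r)|^2 .
\end{gather*}
On the disk $s_n$ is constant by Lemma~\ref{lem:exact}(b), so $\Ecal=0$. We
allow any continuous $s_n$, since this costs nothing.

\begin{theorem}[pointwise and integrated band bounds]\label{thm:fit}
Let $0<\delta<1$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=2pt]
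\item \textbf{Sub-Gaussian noise.} With probability at least $1-\delta$,
\[
\sup_I\Delta\le\Big(1+\frac{\mathfrak L_X}{\eta_c}\Big)\Ecal
+\mathfrak L_X\left[\nu\sqrt{\frac{2d_{\mathrm{eff}}\log(2/\delta)}{\Ntr}}
+\frac12\sqrt{\frac{\mu}{\Ntr}}\,B_s\right].
\]
At Gauss--Chebyshev nodes, $\mathfrak L_X\le\sqrt{2q}$.
\item \textbf{Gaussian noise.} Suppose that $\mu=0$, that the $r_i$ are
$\Ntr\ge q$ Gauss--Chebyshev nodes, and that the $\xi_{n,i}$ are proper complex
Gaussian with variances at most $\nu^2$. With probability at least $1-\delta$,
\[
\Big(\frac1{|I|}\int_I\Delta^2\Big)^{1/2}
\le\Big(1+\frac{\sqrt{\pi/2}}{\eta_c}\Big)\Ecal
+\nu\sqrt{\frac{\pi\,\chi^2_{2|\Bcal|q,\,1-\delta}}{4\Ntr}},
\]
where $\chi^2_{j,1-\delta}$ is the $(1-\delta)$-quantile of $\chi^2_j$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $p_n=\widehat s_n-\bar s_n$, $f_n=((s_n-\bar s_n)(r_i))_i$ and
$Q=\sum_n\norm{\Pi\xi_n}_2^2$. The vector of nodal values of $p_n$ is
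$\Pi\xi_n+\Pi f_n-(\mathrm{Id}-\Pi)X\bar\beta_n$. We have
$0\le\Pi\le\mathrm{Id}$. The singular values of $(\mathrm{Id}-\Pi)X$ are
$\mu x/(x^2+\mu)\le\sqrt\mu/2$, where $x$ runs over those of $X$. Thus
\begin{equation}\label{eq:D}
\Big(\sum_n\norm{p_n}_{\mathrm{tr}}^2\Big)^{1/2}
\le\sqrt{\frac Q{\Ntr}}+\frac{\Ecal}{\eta_c}
+\frac12\sqrt{\frac\mu{\Ntr}}\,B_s .
\end{equation}
Since $|J_n|\le1$, we also have
$\Delta(r)\le\Ecal+(\sum_n|p_n(r)|^2)^{1/2}$. It remains to compare norms of
polynomials and to bound $Q$.

\textbf{(i)} A polynomial $p$ with Chebyshev coefficient vector $v$ satisfies
$\sup_I|p|\le\sqrt q\,\norm v_2\le\mathfrak L_X\norm p_{\mathrm{tr}}$. At
Gauss--Chebyshev nodes
$X^\top X=\Ntr\operatorname{diag}(1,\frac12,\dots,\frac12)$, so
$\mathfrak L_X\le\sqrt{2q}$.

Let $u_j$ be real orthonormal eigenvectors of $\Pi$, with eigenvalues
$w_j\in[0,1]$. By independence, $Z_{nj}=u_j^\top\xi_n$ satisfies \eqref{eq:sg}.
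Average that inequality over a proper complex Gaussian $z$ of variance
$2/\nu^2$. The result is $\mathbb E\,e^{|Z_{nj}|^2/(2\nu^2)}\le2$. Now
$Q\le\sum_{n,j}w_j|Z_{nj}|^2$, and the weights $w_j/d_{\mathrm{eff}}$ sum to
one over $(n,j)$. Jensen's inequality gives
$\mathbb E\,e^{Q/(2\nu^2d_{\mathrm{eff}})}\le2$. By Markov's inequality,
$Q\le2\nu^2d_{\mathrm{eff}}\log(2/\delta)$ with probability at least
$1-\delta$. Insert this in \eqref{eq:D}.

\textbf{(ii)} Rescale $I$ to $[-1,1]$. Gauss--Chebyshev quadrature is exact for
$|p_n|^2$, so
\[
\frac12\int_{-1}^1|p_n|^2\dd t
\le\frac12\int_{-1}^1\frac{|p_n|^2}{\sqrt{1-t^2}}\dd t
=\frac\pi2\norm{p_n}_{\mathrm{tr}}^2 .
\]
The vectors $\Pi\xi_n$ are independent and proper Gaussian, with covariances of
rank at most $q$ and norm at most $\nu^2$. So $Q$ is stochastically dominated
by $\frac12\nu^2\chi^2_{2|\Bcal|q}$. Again insert this in \eqref{eq:D}.
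\end{proof}

\begin{remark}[relation to the printed bounds]
For the disk fit, where $\Ecal=0$, these bounds imply Theorems~2 and~3 of
\cite{Yang}. The factor $\log(e|\Bcal|/\delta)$ there improves to
$\log(2/\delta)$. The printed bounds have coefficient $1$ in front of $\Ecal$,
which does not extend to nonconstant $s_n$. To see this, take $\Bcal=\{0\}$,
$q=\Ntr=1$, $\mu=0$, no noise, and $s_0=\cos\pi t$ in the rescaled variable,
sampled at $t=0$. Then $\bar s_0=0$ and $\widehat s_0=1$. As $I$ shrinks to a
point where $J_0(kr)\ne0$, the two left sides divided by $\Ecal$ tend to $2$
and $\sqrt{3/2}$.
\end{remark}

\section{Discussion}\label{sec:discussion}

\subsection{Relation to existing work}\label{sec:related}
The statements and the surrogate are due to Yang \cite{Yang}. We have kept the
steps of that paper which were already elementary: the computation of
$\lambda_n$ from Graf's formula, the splitting of the residual in
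Theorem~\ref{thm:main}(iii), the argument for (iv), and the polynomial norm
comparisons and chi-square step in Theorem~\ref{thm:fit}. None of its lemmas is
assumed.

The splitting $\kappa=aL+b$ and the product rule are due to Martensen and
Kussmaul; see \cite{Kress}. Sidi and Israeli \cite{SidiIsraeli} obtained the
diagonal correction and its order from Euler--Maclaurin expansions. Wu and
Martinsson \cite{WuMartinsson} give higher-order versions for Helmholtz
kernels. The closest precedent for \eqref{eq:alias} is Saranen's modified
quadrature method \cite{Saranen}, and aliasing arguments of this kind are
standard for periodic integral equations \cite{SaranenVainikko}. Exact and
discrete eigenvalues on a circle are compared for Galerkin matrices in
\cite{GMA}. Stability on general curves takes considerably more work. See
\cite{GRS} for product integration, and \cite{DominguezSayas,Xiang} for two
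other schemes; Xiang \cite{Xiang} also uses the sine product together with
subtraction. The Gaussian averaging in Theorem~\ref{thm:fit} is a known device,
used for example in \cite{HKZ}. The convexity step is the usual triangle
inequality for the sub-exponential norm \cite{Vershynin}.

\subsection{Scope of the argument}
The proof uses rotational symmetry and, like the theorem, concerns only the
disk. Its constants are not tracked as $k\to\infty$, $\eta\to0$ or
$\bar r\to R$. It does not address the general-domain experiments of
\cite{Yang}.

\section{Conclusion}\label{sec:conclusion}
The residual decomposition theorem follows from the geometric decay of the
data and the eigenvalue comparison \eqref{eq:key}. The same two facts give
third-order consistency of the implemented scheme and the exact geometric order
of the truncation term.

\end{document}
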